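# A Marketplace for Data When Buyers Can Lie About Their Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data marketplace of Agarwal, Dahleh and Sarkar charges a buyer for the accuracy she obtains on labels that she supplies herself. By adding noise to those labels, she can keep her predictions and pay almost nothing. We determine how much revenue can be saved when both the valuation and the prediction task are private. (i) If honest buyers would pay $R$ on average, and value a perfect prediction at $W$ on average, then a simple tariff earns the solution $\Pi\le W$ of $\Pi(1+\ln(W/\Pi))=R$. No mechanism can guarantee more. (ii) If valuations lie in $[1,H]$ and the data gives every task a gain of at least $\gamma$, then every buyer can be made to pay a $1/\rho$ share of her honest payment. The best $\rho$ is within $\pm1$ of $\ln((1+\ln H)/\gamma)$. (iii) For Gaussian regression the best $\rho$ is $\ln(1/\gamma)+O(1)$, whatever the range of valuations and the number of features. This cannot be achieved by selling individually noised features. The guarantees hold for every monotone allocation function and can be attained online.

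## 1 Introduction

**Paying for Accuracy: On Whose Labels?** A firm rarely knows in advance which datasets will help it. Agarwal, Dahleh and Sarkar [1] therefore propose that it buy accuracy. The firm submits a prediction task and a bid per unit of accuracy. The marketplace degrades its features according to the bid, fits a model, and charges Myerson's payment for the accuracy obtained. Their truthfulness theorem assumes that the submitted task is genuine [1, Section 3.1]. But the labels are the firm's private records, and they determine its bill.

**What Makes the Task Hard to Elicit?** (i) A predictable task can be disguised as a barely predictable one, with no knowledge of the data on sale. (ii) Different tasks draw on different parts of the data. A buyer's private type is therefore a whole curve, giving her gain at each level of degradation, and single-parameter theory no longer applies. (iii) The task may be arbitrarily correlated with the valuation.

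**Why Do Existing Tools Not Suffice?** For correlated multi-dimensional types, simple mechanisms can lose an unbounded factor of revenue [14]. Algorithms for optimal information menus need an explicit list of buyer types [8, 16]. A random flat fee is immune to false tasks, but its guaranteed share of a buyer's value is only $1/(1+\ln(H/\gamma))$ [13]. That is weak when valuations differ widely, as they do in the applications of [1].

### 1.1 Overview of Contributions

**The Exact Cost of Unverifiable Tasks.** Our benchmark is the revenue that a marketplace of the form in [1], with any monotone allocation function, collects from buyers who never alter their tasks. Theorem 5.2 gives the exact worst-case relation between this benchmark and the revenue available from fully strategic buyers. Theorem 5.3 gives a guarantee for each individual buyer and determines its optimal loss factor to within $\pm1$. The dependence on the range of valuations is doubly logarithmic, and it cannot be removed in general.

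**A Stronger Guarantee for Regression.** In Gaussian regression markets, that dependence can be removed (Theorem 5.4). The mechanism sells a single prediction, biased away from expensive features as in ridge regression, and charges the ridge penalty. Selling noisy features does not suffice (Proposition 5.1).

**An Online Marketplace.** Theorem 5.5 attains these guarantees on any sequence of buyers, with vanishing average loss and no prior.

### 1.2 Motivating Example from Demand Forecasting

Suppose the marketplace charges \$1,000 per percentage point of explained variance. Its data explains 40% of the variance of a retailer's demand, so the retailer owes \$40,000. The retailer now adds independent noise to its demand series, with 39 times the original variance. The population regression coefficients do not change, but the bill falls to \$1,000.

Refusing tasks with gain below $\gamma=0.01$ protects only 1% of the revenue in the worst case. If valuations span six orders of magnitude, Algorithm 1 below protects 12% of every buyer's payment. No mechanism can guarantee 16%.

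### 1.3 Literature Review

**Data Marketplaces.** Work on manipulation in these markets has addressed false names on the sellers' side [1, 7] and arbitrage among noisy products [12, 19]. Chen, Huh and Kandasamy [11] learn price curves for finitely many buyer types. These papers do not bound the revenue lost when the labels that set a payment can be falsified.

**Selling Information.** Optimal menus of experiments are studied in [4, 6, 8, 15]. The closest work is by Li, Ravi, Singh, Yi and Zhang [16]. For Gaussian regression they show that scalar Gaussian signals suffice, that these may point away from the buyer's task, and that an optimal menu solves a semidefinite program. We use the same class of signals. They compare with perfect price discrimination, where the worst-case loss is the number of types. Our comparison is with accuracy-based payments, and our bounds do not depend on the number of types.

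**Hidden Performance and Robust Pricing.** Payments that depend on performance reported or controlled by the buyer also arise in pay-per-action advertising [2, 18]. Three tools that we use are known:

- Scaling a price list at random and integrating the buyer's demand comes from [5, 10].
- The fee lottery in Algorithm 1 is the standard one for a value in a known interval [13].
- The function $x(1+\ln(1/x))$ and its extremal distribution appear in the robust sale of a single good [9].

To our knowledge, the comparison with task-dependent Myerson payments, the lower bound of Theorem 5.3 and the ridge mechanism are new.

## 2 The Model: Participants and Dynamics

### 2.1 Sellers

The sellers supply random features $X=(X_1,\dots,X_M)$. An *outcome* is any signal generated from $X$ and fresh randomness, such as a prediction or a noisy copy of the features. Sellers are passive here, and we do not study the division of revenue among them.

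### 2.2 Buyers

**Prediction Task and Gain.** A buyer has a task $Y$. We write $\mathcal G(Y,o)\in[0,1]$ for her expected gain in accuracy when she makes the best use of outcome $o$. Receiving nothing has gain $0$.

**Value of Accuracy.** She has a valuation $\mu\in(0,H]$. If she receives $o$ and pays $t$, her utility is $\mu\,\mathcal G(Y,o)-t$. Her *type* $(\mu,Y)$ is private.

### 2.3 Marketplace

**Allocation Function and Learner.** The allocation function $\mathcal{AF}$ maps a bid $b\in[0,H]$ to degraded features $\mathcal{AF}(b)$. As in [1], it does not take the task as an input. Its price parameter is suppressed until Section 4.3. The learner $\mathcal M$ maps a task and features to an outcome. The *gain curve* and *full-data gain* of a task are
$$g_Y(b)=\mathcal G\big(Y,\mathcal M(Y,\mathcal{AF}(b))\big),\qquad \bar g_Y=\mathcal G\big(Y,\mathcal M(Y,X)\big).$$

**Benchmark Payment.** In [1], an honest buyer makes Myerson's payment [17],
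$$r(\mu,Y)=\mu\,g_Y(\mu)-\int_0^\mu g_Y(b)\,db. \tag{1}$$

**Definition 2.1 (Gaussian regression market).** The features are $X\sim\mathcal N(0,I_M)$. The tasks are all $Y$ with mean $0$, variance $1$ and $\mathbb E[Y\mid X]=\beta^\top X$ for some $\beta$. The gain is $\mathcal G(Y,o)=\operatorname{Var}(\mathbb E[Y\mid o])$, and the learner returns the conditional mean.

The allocation function is arbitrary, so correlated Gaussian features reduce to this case by a change of coordinates. In such a market, $\bar g_Y=\|\beta\|^2$ and
$$g_Y(b)=\beta^\top A(b)\beta,\qquad A(b)=\operatorname{Cov}\big(\mathbb E[X\mid\mathcal{AF}(b)]\big),\qquad 0\preceq A(b)\preceq I. \tag{2}$$

### 2.4 Marketplace Dynamics

A *mechanism* maps a report $(b,Y')$ to a lottery over outcomes and nonnegative payments. Each buyer visits once, as in [1]. For $n=1,\dots,N$:

1. The marketplace selects a mechanism using earlier reports.
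2. Buyer $n$ reports a bid and a task, either of which may be false.
3. The mechanism delivers an outcome and collects a payment.
4. The buyer applies the outcome to her true task.

## 3 Desirable Properties of the Marketplace

### 3.1 Truthfulness in Bid and Task

**Property 3.1 (Task-proof).** A mechanism is *task-proof* if, for every type $(\mu,Y)$, the report $(\mu,Y)$ maximizes expected utility and that utility is nonnegative.

This must hold however much the buyer knows about the data. As usual, an indifferent buyer reports truthfully.

**Example 3.1 (Masking).** Payment rule (1) is not task-proof. In a Gaussian regression market, let the buyer report $Y'=\sqrt\tau\,Y+\sqrt{1-\tau}\,\xi$, where $\xi$ is independent standard Gaussian noise and $0<\tau<1$. She receives $\sqrt\tau$ times her honest prediction, which she can rescale. But $g_{Y'}=\tau g_Y$, so her payment is multiplied by $\tau$. This works for every allocation function, and the payment vanishes as $\tau\to0$.

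### 3.2 Revenue Retention

**Property 3.2 ($\rho$-retaining).** A mechanism is *$\rho$-retaining* on a set of types if each of them, reporting truthfully, pays at least $r(\mu,Y)/\rho$ in expectation.

Such a guarantee carries over to every distribution and every sequence of buyers from that set.

## 4 Marketplace Construction

### 4.1 Tariffs and Fees (General Markets)

Given a report $(b,Y)$, our two basic mechanisms act as follows.

- **TARIFF$(\alpha)$**, for $\alpha\in(0,1]$, finds the largest $\ell\in[0,H]$ that maximizes $b\,g_Y(\ell)-\alpha\ell$. It delivers $\mathcal M(Y,\mathcal{AF}(\ell))$ and charges $\alpha\ell$.
- **FEE$(F)$** delivers $\mathcal M(Y,X)$ and charges $F$ if $b\,\bar g_Y\ge F$. Otherwise it does nothing.

The marketplace still measures the usefulness of the data on the buyer's behalf. The measurement now decides which level she buys, while the price of each level is fixed in advance.

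> **Algorithm 1: RANDOM-TARIFF**
>
> Let $K=1+\ln H$, $\alpha_0=\gamma/K$ and $\rho_1=1+\ln(K/\gamma)$.
>
> 1. With probability $1-1/\rho_1$, draw $\alpha\in[\alpha_0,1]$ with density proportional to $1/\alpha$, and run TARIFF$(\alpha)$.
> 2. Otherwise run FEE$(F)$, where $F$ has an atom of mass $1/K$ at $\gamma$ and density $1/(KF)$ on $(\gamma,\gamma H]$.

### 4.2 The Ridge Mechanism (Regression Markets)

The buyers who make the general problem hard obtain only a small part of their gain from the features that determine their benchmark payment. In regression we can bill that small part directly. We give away a noisy prediction in any direction the buyer likes, and sell corrections to it at a quadratic price.

Under Assumption 1 below, $A(b)$ is right-continuous and nondecreasing in the semidefinite order. Hence $dA$ is a positive semidefinite matrix-valued measure on $(0,H]$, with total mass at most $I$. Let $\nu$ be the measure on $[\gamma,4]$ with density $1/\alpha$, plus an atom of mass $2$ at each endpoint. Put
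$$\delta=\tfrac58,\qquad \rho_2=\delta+\nu([\gamma,4])=\tfrac58+4+\ln\tfrac4\gamma<\ln\tfrac1\gamma+6.02.$$
For bounded measurable $\mathbb R^M$-valued functions $y,y'$ of $(\alpha,p)$, define the positive semidefinite form
$$B(y,y')=\iint y(\alpha,p)^\top dA(p)\,y'(\alpha,p)\,d\nu(\alpha).$$
Vectors are treated as constant functions.

> **Algorithm 2: RIDGE**
>
> Let $\theta=\sqrt b\,\beta$, where $b$ is the bid and $\beta$ is the coefficient vector of the reported task. If $\theta=0$, do nothing.
>
> 1. Find $s\ge0$ maximizing $\displaystyle \Phi(s)=\delta(2s\|\theta\|-s^2)+B\Big(\theta,\frac{s^2\theta}{s^2+\alpha p}\Big)$.
> 2. Set $w=\theta/\|\theta\|$ and $y(\alpha,p)=s\theta/(s^2+\alpha p)$.
> 3. Set $\displaystyle a=\frac{\delta w+\iint dA(p)\,y(\alpha,p)\,d\nu(\alpha)}{\sqrt{\rho_2\,(\delta+B(y,y))}}$.
> 4. Deliver $a^\top X+\sqrt{1-\|a\|^2}\,\xi$, with $\xi\sim\mathcal N(0,1)$ independent. Charge $B(y,\alpha p\,y)/\rho_2$.

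### 4.3 Price Update (Online Markets)

Let $\mathcal A$ be a finite family of allocation functions, for example one for each price in the net used in [1]. Let $m=\lceil\sqrt N\rceil$. The set $\mathcal E$ of *experts* consists of:

- TARIFF$(i/m)$, for each $i\in\{1,\dots,m\}$ and each member of $\mathcal A$;
- FEE$(iH/m)$, for each $i\in\{1,\dots,m\}$;
- in a Gaussian regression market, RIDGE for each member of $\mathcal A$.

> **Algorithm 3: PRICE-UPDATE**
>
> Give each expert weight $1$, and let $\eta=\sqrt{\ln|\mathcal E|/N}$. For each buyer:
>
> 1. Draw an expert with probability proportional to its weight, and run it on her report.
> 2. Multiply each expert's weight by $1+\eta t/H$, where $t$ is what that expert would have charged on the report.

## 5 Main Results

### 5.1 Assumptions

**Assumption 1 (Monotone allocation).** Every gain curve $g_Y$ is nondecreasing and right-continuous.

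**Assumption 2 (The learner serves the task).** For all tasks $Y,Y'$, and for $\widetilde X$ equal to $X$ or any $\mathcal{AF}(b)$,
$$\mathcal G(Y,\mathcal M(Y,\widetilde X))\ge\mathcal G(Y,\mathcal M(Y',\widetilde X)).$$

**Assumption 3 (Range of types).** True types satisfy $1\le\mu\le H$ and $\bar g_Y\ge\gamma$, where $0<\gamma\le1$.

Assumptions 1 and 2 are in force throughout. The first is the monotonicity assumption of [1], with a convention at jumps. The second holds whenever the learner returns a Bayes-optimal rule, for any loss and any data distribution. Assumption 3 is used only where stated, and it does not restrict reports.

### 5.2 Truthfulness

**Theorem 5.1.** *Tariffs, fees and Algorithm 1 are task-proof. In Gaussian regression markets, Algorithm 2 is well defined and task-proof. Algorithm 3 offers each buyer a task-proof mechanism.*

The proof is in Appendix A.

### 5.3 The Exact Revenue Frontier

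Let $\Lambda:[0,1]\to[0,1]$ be the inverse of the increasing function $x\mapsto x(1+\ln(1/x))$.

**Theorem 5.2.**

1. *For any market and any distribution of types, let $R=\mathbb E\,r(\mu,Y)$ and $W=\mathbb E\,\mu$. The supremum over $\alpha$ of the expected revenue of* TARIFF$(\alpha)$ *is at least $W\Lambda(R/W)$.*
2. *For every value of $R/W$ in $(0,1]$, there are a market and a distribution on which no task-proof mechanism earns more than $W\Lambda(R/W)$.*

The proof is in Appendix B. If the benchmark collects half of $W$, about 37% of its revenue can be guaranteed. If it collects a tenth, about 20% can be guaranteed.

### 5.4 Retention for Every Buyer

Theorem 5.2 is weak when $W$ is much larger than $R$. The next result does not involve $W$.

**Theorem 5.3.** *Let Assumption 3 hold, and let $K=1+\ln H$.*

1. *In every market, Algorithm 1 is $(\ln(K/\gamma)+1)$-retaining.*
2. *For all $\gamma$ and $H$, there is a market with the following property. For every $0<\rho<\ln(K/\gamma)-1$, there is a finitely supported distribution of types on which every task-proof mechanism earns less than $\mathbb E\,r(\mu,Y)/\rho$.*

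The proof is in Appendix C. The lower bound covers mechanisms that know the distribution, randomize, and sell arbitrary signals.

### 5.5 Retention in Regression Markets

**Theorem 5.4.** *In every Gaussian regression market, Algorithm 2 is $(\ln(1/\gamma)+6.02)$-retaining on all types with $\bar g_Y\ge\gamma$. There is such a market, with one feature and one valuation, in which no task-proof mechanism is $\rho$-retaining on these types for $\rho<\ln(1/\gamma)+1$.*

Neither $M$ nor $H$ appears in the bound. This depends on delivering a prediction that mixes the features. Call a mechanism *feature-wise* if it releases each feature through a separate, independent noisy channel. The channels may depend on the report and on a public lottery.

**Proposition 5.1.** *For all $\gamma$ and $H$, there is a Gaussian regression market in which every task-proof feature-wise mechanism that is $\rho$-retaining under Assumption 3 satisfies $\rho\,e^{2\rho+2}\ge\ln H-1$.*

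Both proofs are in Appendix D. In [1], buyers receive only predictions so that the sellers' data does not leak. These two results show that selling predictions also has an unbounded advantage in revenue retention.

### 5.6 Online Revenue

**Theorem 5.5.** *Fix any sequence of $N$ buyers. Let $W=\sum_n\mu_n$, and let $R$ be the largest total benchmark payment over allocation functions in $\mathcal A$. The expected revenue of Algorithm 3 is at least*
$$W\Lambda(R/W)-H\sqrt N\,\big(1+2\sqrt{\ln|\mathcal E|}\big).$$
*Under Assumption 3, the first term can be replaced by $R/\rho_1$, and in a Gaussian regression market also by $R/\rho_2$.*

The proof is in Appendix E. The lower bounds of Theorems 5.2 and 5.3 also apply online: draw the buyers independently from the hard distribution and condition on the history. In general markets, Algorithm 3 needs only the gain curves that enter (1) and the full-data gain. It does not need to know $\gamma$.

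## 6 Conclusion

**Modeling contributions.** We removed the assumption that buyers submit their true tasks. The resulting marketplace still evaluates the data for the buyer, so she needs no prior on its usefulness.

**Technical contributions.** We found the worst-case cost of removing that assumption: exactly in aggregate, and to within an additive constant in the loss factor for each buyer. The cost is logarithmic in the smallest gain. It is doubly logarithmic in the range of valuations in general, and independent of that range for Gaussian regression.

**Future work.** Three limitations remain. (i) Our gains are population quantities, and a learner trained on a finite sample may satisfy Assumption 2 only approximately. (ii) Algorithm 2 relies on each buyer visiting once, since a returning buyer could average its free predictions. (iii) The additive constants are not determined. With our constants, Algorithm 2 improves on Algorithm 1 only for extremely large $H$.

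## Appendix A. Truthfulness: Proof of Theorem 5.1

**Tariffs and fees.** Fix a type $(\mu,Y)$ and let
$$u(\alpha)=\max_{0\le\ell\le H}\{\mu g_Y(\ell)-\alpha\ell\}. \tag{3}$$
By Assumption 1, $g_Y$ is upper semicontinuous, so a largest maximizer $\ell(\alpha)$ exists. Taking $\ell=0$ shows that $u(\alpha)\ge0$.

Any report to TARIFF$(\alpha)$ yields some outcome $\mathcal M(Y',\mathcal{AF}(\ell))$ at price $\alpha\ell$. By Assumption 2, its utility is at most $\mu g_Y(\ell)-\alpha\ell\le u(\alpha)$. The truthful report attains $u(\alpha)$. Likewise, any report to FEE$(F)$ gives utility at most $\max\{0,\mu\bar g_Y-F\}$, and the truthful report attains this.

**RIDGE is well defined.** For $\theta\ne0$, the function $\Phi$ is continuous on $[0,\infty)$ and tends to $-\infty$. It satisfies $\Phi(0)=0<\delta\|\theta\|^2\le\Phi(\|\theta\|)$. So it has a maximizer, every maximizer is positive, and $\max\Phi>0$.

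For a constant vector $z$ we have $B(z,z)\le(\rho_2-\delta)\|z\|^2$. For any unit vector $w$ and any $y$, Cauchy–Schwarz gives
$$\big(\delta w^\top z+B(y,z)\big)^2\le\big(\delta+B(y,y)\big)\big(\delta\|z\|^2+B(z,z)\big)\le\rho_2\big(\delta+B(y,y)\big)\|z\|^2 .$$
Thus $(a^\top z)^2\le\|z\|^2$ for all $z$, so $\|a\|\le1$.

**RIDGE is task-proof.** The delivered signal $Z$ is standard Gaussian, and $\mathbb E[X\mid Z]=aZ$. A buyer whose true parameter is $\theta=\sqrt\mu\,\beta$ therefore values it at $\mu(a^\top\beta)^2=(a^\top\theta)^2$. If $\theta=0$ there is nothing to prove.

Suppose her report produces the pair $(w,y)$. Her utility, multiplied by $\rho_2$, is
$$\frac{\big(\delta w^\top\theta+B(y,\theta)\big)^2}{\delta+B(y,y)}-B(y,\alpha p\,y).$$
Since $P^2/Q=\max_{\sigma\in\mathbb R}(2\sigma P-\sigma^2Q)$ for $Q>0$, this equals
$$\max_{\sigma\in\mathbb R}\Big\{\delta(2\sigma w^\top\theta-\sigma^2)+2\sigma B(y,\theta)-B\big(y,(\sigma^2+\alpha p)y\big)\Big\}. \tag{4}$$
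For $\sigma\ne0$, completing the square shows that the last two terms sum to at most $B(\theta,\sigma^2\theta/(\sigma^2+\alpha p))$. Equality holds at $y=\sigma\theta/(\sigma^2+\alpha p)$. Also $\sigma w^\top\theta\le|\sigma|\|\theta\|$. So the expression in braces is at most $\Phi(|\sigma|)$, and this is clear for $\sigma=0$ as well.

Hence (4) is at most $\max\Phi$, with $\Phi$ formed from the true $\theta$. The truthful report attains this value at $\sigma=s$, and the value is positive.

**Lotteries.** Algorithms 1 and 3 draw a task-proof mechanism independently of the current report, so they are task-proof. ∎

## Appendix B. The Frontier: Proof of Theorem 5.2

We repeatedly use the following envelope fact. If a supremum of affine functions is attained at a point where it is differentiable, then its derivative there is the slope of the attaining function.

**Lemma B.1.** *For every type and every $\alpha_0\in(0,1]$,*
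$$r(\mu,Y)\le\alpha_0\mu+\int_{\alpha_0}^1\ell(\alpha)\,d\alpha .$$

*Proof.* Write $g=g_Y$. The function $u$ in (3) is convex and Lipschitz, with $u'=-\ell$ almost everywhere. So the integral equals $u(\alpha_0)-u(1)$.

Let $\ell_1=\ell(1)$. Since $u(1)\ge0$ and $g\le1$, we have $\ell_1\le\mu$. Splitting the integral below at $\ell_1$ gives
$$r(\mu,Y)=\int_0^\mu\big(g(\mu)-g(b)\big)\,db\le\ell_1+\mu\big(g(\mu)-g(\ell_1)\big)=\mu g(\mu)-u(1).$$
Finally, $\mu g(\mu)\le u(\alpha_0)+\alpha_0\mu$, because $\ell=\mu$ is feasible in (3). ∎

**Part 1.** Let $\Pi=\sup_\alpha\mathbb E[\alpha\ell(\alpha)]$. Utilities are nonnegative, so $\Pi\le W$. Taking expectations in Lemma B.1 and using $\mathbb E\,\ell(\alpha)\le\Pi/\alpha$ gives
$$R\le\alpha_0W+\Pi\ln(1/\alpha_0).$$
If $\Pi=0$, letting $\alpha_0\to0$ gives $R=0$. Otherwise take $\alpha_0=\Pi/W$. Then $R\le\Pi(1+\ln(W/\Pi))$, which is the claim.

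**Part 2.** Fix $x\in(0,1]$. Take a Gaussian regression market with one feature, which is released exactly if $b\ge1$ and withheld otherwise. Every buyer has $\mu=1$. Her full-data gain $z$ has density $x/z^2$ on $[x,1)$ and an atom of mass $x$ at $1$. Her benchmark payment is $z$. So $W=1$ and $R=x(1+\ln(1/x))$, which ranges over $(0,1]$.

An outcome $o$ is worth $z\operatorname{Var}(\mathbb E[X\mid o])$ to this buyer. Given a task-proof mechanism, let $q(z)\in[0,1]$ be the expectation of that variance and let $t(z)$ be the expected payment. Then
$$U(z)=zq(z)-t(z)=\max_{z'\in[x,1]}\{zq(z')-t(z')\}\ge0 .$$
This function is Lipschitz, with $U'=q$ almost everywhere, so $(U(z)/z)'=t(z)/z^2$. The revenue is therefore
$$x\Big(\int_x^1\frac{t(z)}{z^2}\,dz+t(1)\Big)=x\Big(q(1)-\frac{U(x)}x\Big)\le x=W\Lambda(R/W).\qquad∎$$

## Appendix C. Retention: Proof of Theorem 5.3

### C.1 The upper bound

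The tariff branch of Algorithm 1 contributes $\rho_1^{-1}\int_{\alpha_0}^1\ell(\alpha)\,d\alpha$ to the expected payment. In the fee branch, the buyer accepts every $F\le\gamma\mu$. That branch contributes at least
$$\frac1{\rho_1}\Big(\frac\gamma K+\int_\gamma^{\gamma\mu}\frac{dF}K\Big)=\frac{\alpha_0\mu}{\rho_1}.$$
By Lemma B.1, the sum is at least $r(\mu,Y)/\rho_1$. ∎

### C.2 The lower bound

**The market.** Let $D=\ln H$ and choose an integer $J\ge\max\{1,D^2/2\}$. Put $h=D/J$ and $\mu_j=e^{jh}$ for $0\le j\le J$. Then
$$J(1-e^{-h})\ge D-\frac{D^2}{2J}\ge D-1. \tag{5}$$
The features $X_0,\dots,X_J$ are independent and uniform on $[0,1]$. The allocation function releases $X_j$ if and only if $b\ge\mu_j$.

Tasks are indexed by $j\in\{0,\dots,J\}$, $f\in[0,1]$ and $G\in[\gamma,1]$. A test point poses one of three questions, drawn independently of $X$ and seen by the buyer:

- With probability $fG$, she must name $X_j$.
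- With probability $(1-f)G$, she must name the whole vector $X$.
- Otherwise, she must name an independent uniform number.

Her gain is the probability of an exactly correct answer. The learner passes on the released features. Assumptions 1 and 2 hold, and the full-data gain is $G$.

For any outcome, let $q_j$ and $q_*$ be the best success probabilities on the first two questions. Then $q_*\le q_j$, and the gain is $G(fq_j+(1-f)q_*)$.

Give the buyer with task $(j,f,G)$ the valuation $\mu_j$, and write $v=\mu_jG\in[\gamma\mu_j,\mu_j]$. Her gain curve jumps by at least $fG$ at $\mu_j$, so her benchmark payment is at least $fv$.

**The menu.** Suppose a task-proof mechanism is $\rho$-retaining on these types. For each type, record its expected vector $(q_*,q_0,\dots,q_J,t)$, where $t$ is the payment, and multiply it by $\rho$. Let $\mathcal P$ consist of these vectors and the zero vector. From now on, $q$ and $t$ denote coordinates of points of $\mathcal P$, so $0\le q_*\le q_j\le\rho$ and $0\le t\le\rho H$.

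For $f\in[0,1]$ and all $v>0$, define
$$\psi_j(f,v)=\sup_{\mathcal P}\Big\{fq_j+(1-f)q_*-\frac tv\Big\},\qquad\varphi(v)=\psi_j(0,v).$$
These functions take values in $[0,\rho]$, are nondecreasing in $v$, and are convex and Lipschitz in $(f,1/v)$. The function $\varphi$ does not depend on $j$. For $v\in[\gamma\mu_j,\mu_j]$, task-proofness and retention show that the supremum is attained at a point with
$$t\ge fv. \tag{6}$$

**Step 1: masking.** By (6) and the envelope fact, $\partial_v\psi_j(1,v)\ge1/v$ almost everywhere on $[\gamma\mu_j,\mu_j]$. Also $\psi_j(1,\mu_j)\le\rho-1$. For $v>\mu_j$, every point of $\mathcal P$ satisfies
$$q_j-\frac tv=\frac{\mu_j}v\Big(q_j-\frac t{\mu_j}\Big)+\Big(1-\frac{\mu_j}v\Big)q_j\le\rho-\frac{\mu_j}v\le\rho-1+\ln\frac v{\mu_j}.$$
So $\psi_j(1,v)\le\rho-1+\ln(v/\mu_j)$ for all $v\ge\gamma\mu_j$. With $c=\rho-1-\ln(1/\gamma)$, this reads
$$\psi_j(1,\gamma\mu_je^\tau)\le c+\tau\qquad\text{for all }\tau\ge0. \tag{7}$$

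**Step 2: $\varphi$ must grow at every scale.** Define
$$\varphi_j=\varphi(\gamma\mu_j),\qquad\bar\varphi_j=\int_0^\infty\varphi(\gamma\mu_je^\tau)\,e^{-\tau}d\tau,\qquad d_j=\bar\varphi_j-\varphi_j\ge0 .$$
Fix $j$, and let $v=\gamma\mu_j$ and $k(f)=\psi_j(f,v)-\varphi_j$. Where $k$ is differentiable, the attaining point has $k'(f)=q_j-q_*$. Therefore
$$fk'(f)-k(f)=\varphi_j-\Big(q_*-\frac tv\Big).$$
For any $\lambda\ge1$, the definition of $\varphi$ gives $q_*-t/(\lambda v)\le\varphi(\lambda v)$. Together with (6), this yields
$$fk'(f)-k(f)\ge\Big(1-\frac1\lambda\Big)f-\big(\varphi(\lambda v)-\varphi_j\big).$$
Fix $\varepsilon\in(0,1]$. Take $\lambda=f/\varepsilon$, divide by $f^2$, and integrate over $f\in[\varepsilon,1]$. The left side is the derivative of $k(f)/f$. Substituting $f=\varepsilon e^\tau$ shows that the last term integrates to at most $d_j/\varepsilon$. Hence
$$k(1)-\frac{k(\varepsilon)}\varepsilon\ge\ln\frac1\varepsilon-1+\varepsilon-\frac{d_j}\varepsilon. \tag{8}$$
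The function $k$ is $\rho$-Lipschitz with $k(0)=0$, so the left side is at most $2\rho$. Letting $\varepsilon\to0$ shows that $d_j>0$.

For $j\ge1$, split the integral defining $\bar\varphi_{j-1}$ at $\tau=h$. Monotonicity of $\varphi$ gives $\bar\varphi_{j-1}\le(1-e^{-h})\varphi_j+e^{-h}\bar\varphi_j$, that is,
$$\bar\varphi_j-\bar\varphi_{j-1}\ge(1-e^{-h})\,d_j. \tag{9}$$
We have not yet used $q_*\le q_j$.

**Step 3: adding the scales.** The inequality $q_*\le q_j$ implies $k\ge0$ and $\varphi\le\psi_J(1,\cdot)$. By (7) and (9), $\bar\varphi_j\le\bar\varphi_J\le c+1$. So the numbers $z_j=\exp(c-\bar\varphi_j)$ are all at least $1/e$.

We claim that $d_jz_j\ge e^{-2}$. This is immediate if $d_j>1$. Otherwise take $\varepsilon=d_j$ in (8). Using $k(\varepsilon)\ge0$, and $k(1)\le c-\varphi_j$ from (7), we obtain
$$c-\varphi_j\ge\ln(1/d_j)-2+d_j .$$
Subtracting $d_j$ and exponentiating proves the claim.

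By (9),
$$z_{j-1}\ge z_j\big(1+(1-e^{-h})d_j\big)\ge z_j+(1-e^{-h})e^{-2}.$$
Summing over $j$, and using (5) and $\bar\varphi_0\ge0$, gives
$$e^c\ge z_0\ge e^{-2}(e+D-1)\ge e^{-2}K.$$
Therefore $\rho\ge\ln(K/\gamma)-1$.

**Step 4: a hard distribution.** Fix a smaller $\rho>0$ and return to unscaled coordinates. A task-proof mechanism assigns to each type a point of the compact set $[0,1]^{J+2}\times[0,H]$. Steps 1–3 used only four kinds of constraint: $q_*\le q_j$, nonnegative utility, pairwise incentive constraints, and $t\ge r/\rho$. Each is closed and linear, and involves at most two types. They are jointly infeasible, so by compactness they are infeasible on some finite set $S$ of types.

Consider all assignments on $S$ that satisfy the first three kinds of constraint. Their vectors $(t-r/\rho)_S$ form a nonempty compact convex set that misses the nonnegative orthant. Strict separation gives a probability distribution on $S$ under which $\mathbb E[t-r/\rho]<0$ for all of them. ∎

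## Appendix D. Regression Markets

### D.1 Proof of Theorem 5.4

Let a buyer with $\bar g_Y\ge\gamma$ report truthfully. Then $\gamma\mu\le\|\theta\|^2\le\mu$, and by (2), $\theta^\top dA(p)\,\theta=\mu\,dg_Y(p)$. Her payment is $T/\rho_2$, where
$$T=B(y,\alpha p\,y)=\mu\int_{(0,H]}\kappa(s^2/p)\,dg_Y(p),\qquad\kappa(z)=\int\frac{\alpha z}{(\alpha+z)^2}\,d\nu(\alpha).$$
Integrating the density of $\nu$ and adding its two atoms gives
$$\kappa(z)=\frac z{z+\gamma}-\frac z{z+4}+\frac{2\gamma z}{(z+\gamma)^2}+\frac{8z}{(z+4)^2}=1+\chi(z/\gamma)+\chi(4/z),$$
where $\chi(x)=(x-1)/(x+1)^2$. We have $\chi\le1/8$ on $(0,\infty)$, $\chi(x)\ge0$ for $x\ge1$, and $\chi(x)\ge x-1$ for $0<x\le1$. Consequently
$$\kappa(z)\le\tfrac54\ \text{ for all }z>0,\qquad\kappa(z)\ge\min\{1,4/z\}\ \text{ for }z\ge\gamma. \tag{10}$$

For $s>0$, the derivative of $s^2/(s^2+\alpha p)$ is $2s\alpha p/(s^2+\alpha p)^2\le1/(2s)$. So $\Phi$ can be differentiated under the integral, and $\Phi'(s)=0$ becomes
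$$\delta\,s\,(s-\|\theta\|)=T.$$
By (10), $0\le T\le\frac54\|\theta\|^2$. Since $\delta=\frac58$, it follows that $\|\theta\|\le s\le2\|\theta\|$. Hence $\gamma\mu\le s^2\le4\mu$.

For $0<p\le\mu$, the number $z=s^2/p$ therefore satisfies $z\ge\gamma$ and $4/z\ge p/\mu$. By (10), $\kappa(s^2/p)\ge p/\mu$. Thus
$$T\ge\int_{(0,\mu]}p\,dg_Y(p)=r(\mu,Y),$$
where the equality is integration by parts in (1). This proves that Algorithm 2 is $\rho_2$-retaining.

For the lower bound, use the market of Appendix B, Part 2, with $x=\gamma$. The benchmark earns $\gamma(1+\ln(1/\gamma))$, and every task-proof mechanism earns at most $\gamma$. ∎

### D.2 Proof of Proposition 5.1

Keep $D$, $J$, $h$ and $\mu_j$ from Appendix C.2. Take independent standard Gaussian features $X_*,X_0,\dots,X_J$. Release $X_j$ when $b\ge\mu_j$, and release $X_*$ when $b=H$. Consider the buyers with valuation $\mu_j$ and task
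$$Y=\sqrt{fG}\,X_j+\sqrt{(1-f)G}\,X_*+\sqrt{1-G}\,\xi,\qquad f\in[0,1],\quad G\in[\gamma,1],$$
where $\xi$ is independent standard Gaussian noise. With $v=\mu_jG$, the benchmark payment is again at least $fv$.

If each feature passes through its own independent channel, the gain is $G(fq_j+(1-f)q_*)$. Here $q_j,q_*\in[0,1]$ are the explained variances of the two features. So the setup of Appendix C.2 applies, except for the inequality $q_*\le q_j$. In particular, (8) and (9) hold.

The left side of (8) is at most $2\rho$. If $d_j\le1$, taking $\varepsilon=d_j$ gives $d_j\ge e^{-2\rho-2}$. This bound is trivial if $d_j>1$. By (9) and (5),
$$\rho\ge\bar\varphi_J-\bar\varphi_0\ge(D-1)\,e^{-2\rho-2}.\qquad∎$$

## Appendix E. Price Update: Proof of Theorem 5.5

By Theorem 5.1, buyers report truthfully. Every expert leaves them nonnegative utility, so all charges lie in $[0,H]$.

We use the Multiplicative Weights bound [3]. For rewards in $[0,1]$ and $\eta\le1/2$, the expected total reward is at least that of the best expert, minus $\eta N+\ln|\mathcal E|/\eta$. So Algorithm 3 earns at least the best expert's revenue minus $2H\sqrt{N\ln|\mathcal E|}$. If $\eta>1/2$, this loss exceeds $HN$ and the statement is trivial.

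The demand $\ell(\alpha)$ is nonincreasing, because $-\ell(\alpha)$ is a subgradient of the convex function $u$. Rounding $\alpha$ down to a multiple of $1/m$ therefore loses at most $H/m$ per buyer. So does rounding a fee in $(0,H]$ down to a multiple of $H/m$. A tariff or fee that rounds to zero earns at most $H/m$ per buyer. Hence the best expert earns at least as much as any such tariff or fee, minus $H\sqrt N$.

Now fix the member of $\mathcal A$ that attains $R$, and consider the three guarantees in turn.

- Theorem 5.2, applied to the empirical distribution of the buyers, shows that the supremum of total tariff revenue is at least $W\Lambda(R/W)$.
- Under Assumption 3, Algorithm 1 earns at least $R/\rho_1$. It is a lottery over tariffs and fees, so one of them earns at least as much.
- If, in addition, the market is a Gaussian regression market, the RIDGE expert earns at least $R/\rho_2$ by Theorem 5.4.

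Subtracting the two losses above gives each of the stated bounds. ∎
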